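# QuoTaS: An Optimal Reduction of Continuous Target Shift to Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Under continuous target shift, the law of a real-valued response changes between a labeled source domain and an unlabeled target domain, while the law of the features given the response does not. Existing methods estimate importance weights from an ill-posed integral equation and then analyze one downstream task at a time. We show that all downstream tasks can be handled at once. From $n$ labeled source examples and $m$ unlabeled target examples, one can select $k$ source examples whose joint law is close in total variation to that of $k$ independent *labeled target* examples. Every guarantee of supervised learning then transfers to the target domain.

For smooth weights and label densities bounded above and below, we determine the largest possible $k$ up to constants, in a local minimax sense. It is the least eigenvalue of a Tikhonov operator. This holds for every conditional law of the features, in any dimension, without identifiability. Given only a black-box regressor with source mean squared error $\sigma^2$ and weights of Sobolev smoothness $s$, the optimal order is $\min\{n,m,\sigma^{-4s/3}\}$.

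## 1 Introduction

Consider features $\mathbf x$ in an arbitrary measurable space and a response $y\in[0,1]$. Target shift means that the source law $P_s$ and the target law $P_t$ share the conditional law of $\mathbf x$ given $y$. Then $dP_t=\omega(y)\,dP_s$ for an importance weight $\omega$. We observe $n$ labeled examples from $P_s$ and, independently, $m$ unlabeled examples from $P_t$.

The weight is a substitute for what the learner lacks, namely labeled target data. Such data would allow training, model selection and uncertainty quantification with no new theory. We ask whether the missing data can be produced, and in what quantity.

Rejection sampling with an estimate $\widehat\omega$ is the obvious attempt. Its standard error bound for $k$ outputs is of order $\sqrt k\,\|\widehat\omega-\omega\|$, so the yield is tied to a nonparametric estimation rate. We show that this limit can be passed. The only obstruction is a pair of target laws that labels distinguish and the observed data do not.

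**Related Work.** Zhang et al. (2013) estimated continuous weights by distribution matching. Kim et al. (2024) introduced ReTaSA, a Tikhonov estimator. They proved consistency under completeness and a source condition, with bounds that deteriorate with the feature dimension. They also used a black-box regressor to reduce dimension, following Lipton et al. (2018), and argued qualitatively that informative features should weaken the ill-posedness. These suggestions are our starting point.

Liu & Guo (2026) obtained optimal rates for the weight in a kernel norm under a source condition, and carried them over to kernel regression. Gogolashvili (2022) analyzed kernel regression with given weights. Lee et al. (2025) and Liu et al. (2026) estimated finite-dimensional target parameters, and arXiv:2510.10985 constructs prediction sets from estimated weights. Maity et al. (2022) compared supervised and unsupervised rates for classification. Each of these results concerns a particular task.

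Our formulation is Le Cam's comparison of experiments, and we borrow several ideas:

- Adding noise to turn one Gaussian experiment into another is classical (Hansen & Torgersen, 1974).
- Pilot estimation, Poissonization and Gaussian approximation of counts come from work on asymptotic equivalence (Nussbaum, 1996; Carter, 2002; Brown et al., 2004).
- Two-point moduli govern the estimation of a single linear functional (Donoho & Liu, 1991; Polyanskiy & Wu, 2019).
- Rejection sampling was used as a learning reduction by Zadrozny et al. (2003). Axelrod et al. (2020) used our total variation criterion for enlarging a directly observed sample.

**Our Contributions.**

1. We propose **Quo**ta sampling for **Ta**rget **S**hift (QuoTaS). It converts the two samples into a labeled target sample, and sees the features only through a dictionary of test functions (Theorem 1).
2. We determine the optimal size of that sample around every source law, for all $n$ and $m$ (Theorem 2).
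3. We show that the validation error of a black box can replace completeness and source conditions, and we find the optimal dependence on it (Theorem 3).

## 2 The Value of Unlabeled Data and the Tikhonov Eigenvalue

Put $N=\min\{n,m\}$. An *instance* is a pair $(P_s,\omega)$ with $\mathbb E_s\omega(y)=1$. A *sampler* is any randomized map from the two samples to $k$ feature–response pairs.

**Definition 1.** For a set $\mathcal M$ of instances, $k^*_\varepsilon(\mathcal M)$ is the largest $k\le n$ for which some sampler satisfies
$$\mathrm{TV}\big(\text{law of the output},\ P_t^{\otimes k}\big)\le\varepsilon\tag{1}$$
at every instance in $\mathcal M$.

The definition allows a sampler to invent examples. Ours only selects them from the source sample.

**Operator Notations.** We write $\|\cdot\|$ for the norm of $L^2[0,1]$, $|\cdot|$ for the Euclidean norm, and $\|u\|_{H^s}^2=\sum_{l\le s}\|u^{(l)}\|^2$. For a joint law $P$, let $Tu=\mathbb E_P\{u(y)\mid\mathbf x\}$, and let $\|\cdot\|_P$ be the norm of $L^2(P)$.

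Smoothness is described by a Hilbert space $\mathcal H$ of functions on $[0,1]$. We require that it contains the constants and some nonconstant function, that $\|1\|_{\mathcal H}=1$, and that $\|u\|_{H^2}\le\|u\|_{\mathcal H}$. The main example is $H^s$ with $s\ge2$. For $B\ge2$, put
$$\mathcal W=\{w\in\mathcal H:\ \|w\|_{\mathcal H}\le B,\ 1/B\le w\le B\}.$$

**Ill-posedness & Regularization.** With $P=P_s$, the weight solves $T\omega=p_t(\mathbf x)/p_s(\mathbf x)$. Tikhonov regularization with parameter $1/N$ leads to the quadratic form $N\|Tu\|_P^2+\|u\|_{\mathcal H}^2$. Its least eigenvalue is
$$\kappa(N)=\inf_{0\ne u\in\mathcal H}\frac{N\|Tu\|_P^2+\|u\|_{\mathcal H}^2}{\|u\|^2}\in[1,N+1].\tag{2}$$
We will show that $\kappa(N)$ counts labeled target examples. Section A evaluates it in several cases.

## 3 Construction of a Labeled Target Sample

The inputs are a dictionary $\phi(\mathbf x)\in\mathbb R^K$, a number $\lambda>0$ that plays the role of $\kappa(N)$, and the output size $k$.

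Divide $[0,1]$ into $d=\lceil\lambda^{1/3}\rceil$ equal bins $I_j$. Put $b(y)=\sqrt d\,(1\{y\in I_j\})_{j\le d}$ and
$$Mu=\mathbb E_s\{\phi(\mathbf x)u(y)\},\qquad Gu=\mathbb E_s\{b(y)u(y)\}.$$
Thus $M\omega=\mathbb E_t\phi(\mathbf x)$ and $(G\omega)_j=\sqrt d\,P_t(y\in I_j)$. Take four disjoint source batches and three disjoint target batches, each of size $N_0=\lfloor N/4\rfloor$.

**Step 1: pilot.** From the first batches, form the empirical versions $\widehat M,\widehat G$ of $M,G$, and the target average $\widehat\eta$ of $\phi$. Let $\widehat\omega$ be the minimizer of $|\widehat Mw-\widehat\eta|$ over $\mathcal W$ with least $\mathcal H$-norm. With adjoints taken in $\mathcal H$, define the $d\times K$ matrix
$$A=\widehat G\,(N^{-1}\mathrm I+\widehat M^*\widehat M)^{-1}\widehat M^*.$$

**Step 2: debiasing.** Pair each source example $(\mathbf x,y)$ in the second and third batches with its own target example $\mathbf x'$ from the corresponding batch. Form the one-step correction
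$$\zeta=\widehat\omega(y)b(y)+A\{\phi(\mathbf x')-\widehat\omega(y)\phi(\mathbf x)\}.$$
Compute $V=N_0^{-1}\sum\zeta$ on the second batches and $\widehat\Sigma=N_0^{-2}\sum\zeta\zeta^\top$ on the third.

**Step 3: quotas.** Put $\Gamma=\mathrm{diag}(\sqrt d\,\widehat G\widehat\omega)-2k\widehat\Sigma$ and draw $Z\sim\mathcal N(0,\Gamma)$. Let $\nu_j$ be the integer nearest to
$$\sqrt{2k/d}\,\big(\sqrt{2k}\,V_j+Z_j\big).$$

**Step 4: selection.** Keep each example in the fourth source batch independently with probability $\widehat\omega(y)/B$. For each $j$, take the first $\nu_j$ kept examples with $y\in I_j$. Shuffle all the examples taken and output the first $k$.

If a step cannot be carried out, output the first $k$ source examples.

In a true target sample, the bin counts fluctuate. Step 3 makes the estimation noise in $V$ *part of that fluctuation* and adds only the missing covariance. The noise therefore needs to be small in each direction separately, rather than in total. The error of $\widehat\omega$ enters Step 4 only through its variation within a bin.

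## 4 Theoretical Analysis

**Assumption 1.** The source density of $y$ takes values in $[1/B,B]$.

**Assumption 2.** The weight $\omega$ belongs to $\mathcal W$.

**Remark 1.** The source density need not be smooth. The features may be discrete or infinite-dimensional, and $T$ need not be compact or injective.

**Assumption 3.** For some $L\ge1$, the dictionary satisfies:

(a) $K\le L\lambda^{1/3}$, $\ \mathbb E_s\phi\phi^\top\preceq L\,\mathrm I$, and $\mathbb E_s|\phi|^3\le L\sqrt N$;

(b) $\lambda\|u\|^2\le N|Mu|^2+\|u\|_{\mathcal H}^2$ for all $u\in\mathcal H$.

**Remark 2.** Part (b) can be checked on source data. Under (a) and for large $\lambda$, the proof of Lemma 2 shows that, with high probability, (b) and its empirical version imply each other up to a factor 4 in $\lambda$. Freyberger (2017) gives a related testable relaxation of completeness for instrumental regression.

**Theorem 1 (reduction).** *For every $\varepsilon\in(0,1)$ there is $c=c(\varepsilon,B,L)>0$ with the following property. Under Assumptions 1–3, QuoTaS, run with a size $k\ge\lfloor c\lambda\rfloor$ that depends only on $(\lambda,\varepsilon,B,L)$, returns $k$ of the source examples and satisfies (1).*

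**Remark 3.** Suppose a statement about an algorithm holds with probability $1-\delta$ when the algorithm receives $k$ independent labeled target examples. It then holds with probability at least $1-\delta-\varepsilon$ on the output of QuoTaS. This covers excess risk bounds for any loss and model class, including fast rates. It also covers cross-validation, confidence intervals and conformal prediction.

For optimality, fix any joint law $P$ whose label density takes values in $[2/B,B/2]$. Let $\mathcal M_n(P)$ consist of the instances with $\omega\in\mathcal W$ and
$$1/2\le dP_s/dP\le2,\qquad \chi^2(P_s\,\|\,P)\le1/n.$$
These source laws differ from $P$ by no more than the sampling error of $n$ observations.

**Theorem 2 (the value of unlabeled data).** *Let $0<\varepsilon\le1/4$. There are $c,C>0$, depending only on $(\varepsilon,B,\mathcal H)$, such that for every such $P$ and all $n,m\ge1$,*
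$$\lfloor c\,\kappa(N)\rfloor\ \le\ k^*_\varepsilon\big(\mathcal M_n(P)\big)\ \le\ C\,\kappa(N).$$
*QuoTaS attains the lower bound. It uses $P$ only to choose a dictionary of at most $4\kappa(N)^{1/4}$ functions.*

**Remark 4.** The number $\kappa(N)$ can exceed the reciprocal of the minimax squared error for $\omega$ by a power of $N$. Section A gives an example.

The next theorem needs no reference law. Let $f$ be a black-box regressor with values in $[0,1]$, trained on separate data. Let $\mathcal M_\sigma$ consist of all instances that satisfy Assumptions 1–2 and $\mathbb E_s\{f(\mathbf x)-y\}^2\le\sigma^2$.

**Theorem 3 (black-box accuracy suffices).** *Let $\mathcal H=H^s$ for an integer $s\ge2$, and let $0<\sigma\le1$ and $0<\varepsilon\le1/4$. For every feature space and every $f$, QuoTaS with a dictionary of tent functions of $f(\mathbf x)$ gives*
$$k^*_\varepsilon(\mathcal M_\sigma)\ge\big\lfloor c\min\{n,m,\sigma^{-4s/3}\}\big\rfloor.$$
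*Conversely, $k^*_\varepsilon(\mathcal M_\sigma)\le C\min\{n,m,\sigma^{-4s/3}\}$ already for $\mathbf x\in[0,1]$ and $f(\mathbf x)=\mathbf x$. The constants depend only on $(\varepsilon,B,s)$.*

**Remark 5.** Suppose $n\ge m$ and $\sigma^2\lesssim m^{-3/(2s)}$. Then $m$ unlabeled examples are worth a constant multiple of $m$ labeled ones, for all tasks simultaneously. This holds even when $\omega$ is not identifiable, and the required accuracy becomes mild as $s$ grows.

## 5 Discussions

Continuous target shift reduces to supervised learning, and the ill-posedness affects the reduction only through the sample size $\kappa(N)$. Optimality here concerns reductions that serve every task. A particular prediction problem may be easier.

We have not optimized the constants or evaluated QuoTaS numerically. The dictionary in Theorem 2 depends on the reference law, and we do not show how to learn it in general. We also require a scalar response and a weight that has two weak derivatives and is bounded away from zero. Relaxing these conditions remains open.

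# Supplementary Materials

## A Ill-posedness & the Tikhonov Eigenvalue

**Identifiability.** We have $\kappa(N)\to\infty$ if and only if $T$ is injective on $\mathcal H$. A null vector clearly bounds (2). Conversely, suppose $\kappa(N)$ is bounded. Near-minimizers with $\|u_N\|=1$ are then bounded in $\mathcal H$ and satisfy $Tu_N\to0$. A subsequence converges weakly in $\mathcal H$ and uniformly to a nonzero null vector.

**The $\beta$-regularity space.** Let $\tau_i$ and $e_i$ be the nonzero singular values and corresponding singular functions of a compact $T$ on mean-zero functions. To express the source condition of Kim et al. (2024), take
$$\|u\|_{\mathcal H}^2=\|u\|_{H^2}^2+\sum_i\tau_i^{-2\beta}\langle u,e_i\rangle_P^2$$
for those $u$ in the closed span of $1$ and the $e_i$ for which it is finite. Splitting the spectrum at $\tau_i^2=t\le1$ gives $\|u\|_P^2\le t^{-1}\|Tu\|_P^2+t^\beta\|u\|_{\mathcal H}^2$. With $t=N^{-1/(\beta+1)}$, we get $\kappa(N)\ge N^{\beta/(\beta+1)}/B$ in every feature dimension.

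**Mild and severe ill-posedness.** Suppose $\|u\|_{\mathcal H}^2\asymp\sum_jj^{2s}u_j^2$ and $\|Tu\|_P^2\asymp\sum_j\tau_j^2u_j^2$ in some orthonormal basis. Then $\kappa(N)\asymp\min_j(N\tau_j^2+j^{2s})$.

Geometric decay of $\tau_j$ gives $\kappa(N)\asymp(\log N)^{2s}$. The decay $\tau_j=j^{-a}$ gives $\kappa(N)\asymp N^{2s/(2s+2a)}$. For comparison, the classical minimax squared error in the latter sequence model is $N^{-2s/(2s+2a+1)}$.

## B Proof of Theorem 1

We use the standard interpolation inequalities (Adams & Fournier, 2003, Chapter 5)
$$\|u\|_{H^1}\le C_s\|u\|^{1-1/s}\|u\|_{H^s}^{1/s},\qquad\|u\|_\infty^2\le C\|u\|\,\|u\|_{H^1}.$$
With $Q_\lambda(u)=\lambda\|u\|^2+\|u\|_{\mathcal H}^2$, the case $s=2$ gives
$$\|u\|_{H^1}^2\le C\lambda^{-1/2}Q_\lambda(u),\qquad\|u\|_\infty^2\le C\lambda^{-3/4}Q_\lambda(u).\tag{S.1}$$

We first collect three approximation facts. The Frobenius norm is denoted by $\|\cdot\|_F$.

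**Lemma 1.** *The following hold with an absolute constant $C$, in every dimension.*

*(a) Let $S$ be a sum of $r$ independent copies of $\xi$. Let $Z\sim\mathcal N(0,\Gamma)$ be independent of $S$, with $\Gamma\succeq\gamma\mathrm I$. Then*
$$\mathrm{TV}\big(S+Z,\ \mathcal N(\mathbb ES,\mathrm{Cov}\,S+\Gamma)\big)\le C\gamma^{-3/2}r\,\mathbb E|\xi|^3.$$

*(b) If $\Gamma_1,\Gamma_2\succeq\gamma\mathrm I$, then*
$$\mathrm{TV}\big(\mathcal N(a_1,\Gamma_1),\mathcal N(a_2,\Gamma_2)\big)\le\gamma^{-1/2}|a_1-a_2|+\gamma^{-1}\|\Gamma_1-\Gamma_2\|_F.$$

*(c) Let $\mu_j\ge1$. Rounding independent $\mathcal N(\mu_j,\mu_j)$ variables gives a law within total variation $C(\sum_j1/\mu_j)^{1/2}$ of $\bigotimes_j\mathrm{Poi}(\mu_j)$.*

*Proof.* (a) We use Lindeberg's method. For a Borel set $E$, put $F(v)=\mathbb P(v+Z\in E)$. Differentiating the Gaussian density three times in the direction $a$ gives $|\partial_a^3F|\le\sqrt6\,\gamma^{-3/2}|a|^3$.

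Replace the centered summands one at a time by centered Gaussian vectors $g$ with the same covariance. In Taylor's formula the terms of order at most two cancel in expectation. The remainders are controlled by $\mathbb E|\xi-\mathbb E\xi|^3\le8\mathbb E|\xi|^3$ and $\mathbb E|g|^3\le3^{3/4}(\mathbb E|g|^2)^{3/2}\le3^{3/4}\mathbb E|\xi|^3$.

(b) The sum of the two Kullback–Leibler divergences is at most $|a_1-a_2|^2/\gamma+\|\Gamma_1-\Gamma_2\|_F^2/(2\gamma^2)$. Apply Pinsker's inequality.

(c) Let $X\sim\mathrm{Poi}(\mu)$, and let $U$ be independent and uniform on $(-1/2,1/2)$. The entropy of $X$ is $H(X)=\frac12\log(2\pi e\mu)+O(1/\mu)$ (Adell et al., 2010). Hence
$$\mathrm{KL}\big(X+U\,\|\,\mathcal N(\mu,\mu)\big)=\tfrac12\log(2\pi e\mu)+\tfrac1{24\mu}-H(X)\le C/\mu.$$
Sum over coordinates, apply Pinsker's inequality, and round. ∎

In the rest of this section, constants depend only on $(\varepsilon,B,L)$. We assume that $\lambda$ is large and $k/\lambda$ is small in terms of these parameters. Taking $u=1$ in Assumption 3 gives $\lambda\le LN+1$. Thus $d^3\asymp\lambda\le CN$.

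**Lemma 2.** *Put $\Delta=\widehat\omega-\omega$. With probability at least $1-\varepsilon/4$ over the first batches,*
$$\|A\|_{\rm op}^2\le\frac{CN}\lambda,\qquad\|\Delta\|_{H^1}^2\le\frac Cd,\qquad|\widehat G\widehat\omega-G\omega|\le\frac Cd,\qquad|(G-AM)\Delta|^2\le\frac C\lambda.$$

*Proof.* On $H^1$, the maps $u\mapsto\phi(\mathbf x)u(y)$ and $u\mapsto b(y)u(y)$ have squared Hilbert–Schmidt norms at most $C|\phi(\mathbf x)|^2$ and $Cd$. Also $\mathbb E_s|\phi|^2+\mathbb E_t|\phi|^2\le Cd$. By the variance formula for averages and Markov's inequality, with probability at least $1-\varepsilon/4$,
$$|(\widehat M-M)u|^2+|(\widehat G-G)u|^2\le\frac{Cd}N\|u\|_{H^1}^2\ \text{ for all }u,\qquad|\widehat\eta-M\omega|^2\le\frac{Cd}N.\tag{S.2}$$
We work on this event.

Assumption 3(b), (S.1) and (S.2) give
$$Q_\lambda(u)\le2N|\widehat Mu|^2+2\|u\|_{\mathcal H}^2+Cd\lambda^{-1/2}Q_\lambda(u).$$
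Since $d\lambda^{-1/2}\le2\lambda^{-1/6}$, the last term can be absorbed. With $R=\mathrm I+N\widehat M^*\widehat M$, we obtain
$$Q_\lambda(u)\le4\big(N|\widehat Mu|^2+\|u\|_{\mathcal H}^2\big)=4\langle Ru,u\rangle_{\mathcal H}.\tag{S.3}$$

Next, $|Gu|\le B\|u\|$. Together with (S.1) and (S.2), this gives $\lambda|\widehat Gu|^2\le CQ_\lambda(u)$. By (S.3), $\|\widehat GR^{-1/2}\|_{\rm op}^2\le C/\lambda$. Both $R^{-1/2}$ and $\sqrt N\,\widehat MR^{-1/2}$ are contractions. Since $A=N\widehat GR^{-1}\widehat M^*$ and $\widehat G-A\widehat M=\widehat GR^{-1}$, it follows that
$$\|A\|_{\rm op}^2\le CN/\lambda,\qquad|(\widehat G-A\widehat M)u|^2\le C\|u\|_{\mathcal H}^2/\lambda.\tag{S.4}$$

By the definition of $\widehat\omega$, we have $|\widehat M\Delta|\le2|\widehat M\omega-\widehat\eta|\le C\sqrt{d/N}$ and $\|\Delta\|_{\mathcal H}\le2B$. Now (S.3) yields $\|\Delta\|^2\le Cd/\lambda\le C/d^2$. Interpolation gives $\|\Delta\|_{H^1}^2\le C/d$. Moreover,
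$$|\widehat G\widehat\omega-G\omega|\le|(\widehat G-G)\widehat\omega|+|G\Delta|\le C/d.$$

Finally, write $G-AM=(\widehat G-A\widehat M)+(G-\widehat G)+A(\widehat M-M)$. By (S.2) and (S.4),
$$|(G-AM)\Delta|^2\le\frac C\lambda+C\Big(1+\frac N\lambda\Big)\frac dN\|\Delta\|_{H^1}^2\le\frac C\lambda.\qquad∎$$

From now on, we condition on first batches for which Lemma 2 holds.

**Lemma 3.** *We have*
$$|\mathbb EV-G\omega|^2\le C/\lambda,\qquad\|\mathrm{Cov}\,V\|_{\rm op}\le C/\lambda,\qquad N_0^{-2}\mathbb E|\zeta|^3\le C\lambda^{-3/2}.$$
*With probability at least $1-\varepsilon/4$ over the third batches, $\|\widehat\Sigma-\mathrm{Cov}\,V\|_F\le C/\lambda$.*

*Proof.* Target shift gives $\mathbb E\zeta=G\widehat\omega-AM\Delta$. Hence $\mathbb EV-G\omega=(G-AM)\Delta$, and Lemma 2 gives the first bound.

We have $\mathbb E_sbb^\top\preceq B\,\mathrm I$ and $\omega,\widehat\omega\le B$. Assumption 3(a) therefore gives
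$$\|\mathbb E\zeta\zeta^\top\|_{\rm op}\le C(1+\|A\|_{\rm op}^2)\le CN/\lambda,$$
$$\mathbb E|\zeta|^3\le C\big(d^{3/2}+\|A\|_{\rm op}^3\sqrt N\big)\le CN^2\lambda^{-3/2}.$$
These imply the second and third bounds.

The matrix $\mathbb E\widehat\Sigma-\mathrm{Cov}\,V=N_0^{-1}(\mathbb E\zeta)(\mathbb E\zeta)^\top$ has Frobenius norm $|\mathbb E\zeta|^2/N_0\le C/\lambda$. By symmetrization, the inequality $\|\cdot\|_{\ell^4}\le\|\cdot\|_{\ell^3}$ and Jensen's inequality,
$$\mathbb E\|\widehat\Sigma-\mathbb E\widehat\Sigma\|_F\le2N_0^{-2}\,\mathbb E\Big(\sum_i|\zeta_i|^4\Big)^{1/2}\le2\big(N_0^{-2}\mathbb E|\zeta|^3\big)^{2/3}\le C/\lambda.$$
Markov's inequality completes the proof. ∎

We now also condition on third batches for which the last bound of Lemma 3 holds. Put $\mu_j=2kP_t(y\in I_j)$, so that $\mu_j\asymp k/d$.

**Lemma 4.** *Step 3 is well defined, and*
$$\mathrm{TV}\Big((\nu_j)_j,\ \bigotimes_j\mathrm{Poi}(\mu_j)\Big)\le C\big(\sqrt{k/\lambda}+d^{-1/2}+d/\sqrt k\big).$$

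*Proof.* Let $D=\mathrm{diag}(\sqrt d\,G\omega)$, so $D\succeq B^{-2}\mathrm I$. Lemmas 2 and 3 give
$$\|\Gamma+2k\,\mathrm{Cov}\,V-D\|_F\le C(d^{-1/2}+k/\lambda),\qquad\|2k\,\mathrm{Cov}\,V\|_{\rm op}\le Ck/\lambda.$$
In particular, $\Gamma\succeq\frac12B^{-2}\mathrm I$.

Apply Lemma 1(a) with $\xi=\sqrt{2k}\,\zeta/N_0$ and $r=N_0$. Its error is at most $C(k/\lambda)^{3/2}$. Then apply Lemma 1(b) to obtain
$$\mathrm{TV}\big(\sqrt{2k}\,V+Z,\ \mathcal N(\sqrt{2k}\,G\omega,D)\big)\le C\big(\sqrt{k/\lambda}+d^{-1/2}\big).$$
Multiplication by $\sqrt{2k/d}$ turns this Gaussian law into $\bigotimes_j\mathcal N(\mu_j,\mu_j)$. We may assume that all $\mu_j\ge1$, since otherwise the claimed bound is trivial. Lemma 1(c) then adds at most $Cd/\sqrt k$. ∎

**Lemma 5.** *If Step 4 is run with independent quotas $\nu_j\sim\mathrm{Poi}(\mu_j)$, its output is within total variation $C(\sqrt{k/\lambda}+1/d+1/k)$ of $P_t^{\otimes k}$.*

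*Proof.* Let $P_0$ be the law proportional to $\widehat\omega(y)\,dP_s$. Represent the kept examples in bin $j$ as the first $n_j$ terms of an infinite i.i.d. sequence from $P_0(\cdot\mid y\in I_j)$. These sequences can be taken independent of each other and of all the counts.

The variable $n_j$ is binomial with mean at least $a=N_0/(B^3d)$. Since $k/\lambda$ is small, $\mu_j\le a/4$. Chebyshev's inequality gives
$$\mathbb P(\nu_j>n_j\text{ for some }j)\le\sum_j\{\mathbb P(n_j<a/2)+\mathbb P(\nu_j>a/2)\}\le8d/a\le C/d.$$
At this cost, we may fill all quotas from the infinite sequences.

Let $\rho=\omega/\widehat\omega=1-\Delta/\widehat\omega$. The functions in $\mathcal W$ have uniformly bounded derivatives, so $\|\rho'\|^2\le C\|\Delta\|_{H^1}^2\le C/d$. Within a bin, the density of $P_t$ with respect to $P_0$ is proportional to $\rho\ge B^{-2}$. Hence
$$\chi^2\big(P_t(\cdot\mid y\in I_j)\,\|\,P_0(\cdot\mid y\in I_j)\big)\le C\big(\operatorname{osc}_{I_j}\rho\big)^2\le\frac Cd\int_{I_j}(\rho')^2.$$

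Now replace the law of each sequence by $P_t(\cdot\mid y\in I_j)$. By the chain rule and $\mathrm{KL}\le\chi^2$, the divergence between the two laws of the selected examples is at most
$$\sum_j\mu_j\frac Cd\int_{I_j}(\rho')^2\le\frac{Ck}{d^3}\le\frac{Ck}\lambda.$$
This costs $C\sqrt{k/\lambda}$ in total variation.

After the replacement, the selected examples form a Poisson process with intensity $2kP_t$. It has at least $k$ points with probability at least $1-2/k$. Given that event, its first $k$ points in random order have law $P_t^{\otimes k}$. ∎

**Proof of Theorem 1.** Given the first batches, the quotas are independent of the fourth batch and its thinning. Lemmas 2–5 and convexity of total variation therefore bound the error in (1) by
$$\varepsilon/2+C\big(\sqrt{k/\lambda}+d^{-1/2}+d/\sqrt k+1/k\big).$$
Take $k=\lfloor c_1\lambda\rfloor$, with $c_1$ so small that the lemmas apply, $k\le n$, and $C\sqrt{c_1}\le\varepsilon/4$. The other three terms in parentheses tend to zero as $\lambda\to\infty$. Thus (1) holds for $\lambda\ge\lambda_0(\varepsilon,B,L)$. For $\lambda<\lambda_0$, take $k=0$. The theorem follows with $c=\min\{c_1,1/\lambda_0\}$. ∎

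## C Proofs of Theorems 2 and 3

### C.1 Theorem 2: an optimal dictionary

Write $\kappa=\kappa(N)$. We may assume that $\kappa$ is large, since otherwise $\lfloor c\kappa\rfloor=0$ for small $c$. Equip $\mathcal H$ with the inner product
$$\langle u,v\rangle_*=N\langle Tu,Tv\rangle_P+\langle u,v\rangle_{\mathcal H}.$$

Let $\Pi$ be the $L^2$ projection onto the functions that are affine on each of $\lceil\kappa^{1/4}\rceil$ equal intervals. Then
$$\kappa\|u-\Pi u\|^2\le C\|u''\|^2\le C\|u\|_{\mathcal H}^2.$$
Let $E\subset\mathcal H$ consist of the $*$-Riesz representers of the functionals $u\mapsto\int ue$, with $e$ in the range of $\Pi$. Let $\psi=(\psi_1,\dots,\psi_K)$ be an $L^2(P)$-orthonormal basis of $TE$, and put $M_\psi u=\mathbb E_P\{\psi(\mathbf x)u(y)\}$. Note that $K\le4\kappa^{1/4}$.

Given $u$, let $v$ be its $*$-orthogonal projection onto $E$. The definition of $E$ gives $\Pi u=\Pi v$. Since $Tv\in TE$, we also have $|\langle Tu,Tv\rangle_P|\le|M_\psi u|\,\|Tv\|_P$. Therefore
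$$\|v\|_*^2=\langle u,v\rangle_*\le\big(N|M_\psi u|^2+\|u\|_{\mathcal H}^2\big)^{1/2}\|v\|_*.$$
By (2), $\kappa\|\Pi u\|^2\le\kappa\|v\|^2\le\|v\|_*^2$. Combining these bounds gives
$$Q_\kappa(u)\le C_1\big(N|M_\psi u|^2+\|u\|_{\mathcal H}^2\big).\tag{S.5}$$
Taking $u=1$ shows that $K\ge1$ for large $\kappa$.

It remains to control the third moment. For a constant $L_0$, set
$$\phi=\psi\,1\{|\psi|\le L_0\sqrt N/K\}.$$
Since $\mathbb E_P|\psi|^2=K$, the discarded event has $P$-probability at most $K^3/(L_0^2N)$. At every instance in $\mathcal M_n(P)$, Assumptions 1–2 hold, $\mathbb E_s\phi\phi^\top\preceq2\mathrm I$, and $\mathbb E_s|\phi|^3\le2L_0\sqrt N$.

Write $r=dP_s/dP$. Then
$$Mu-M_\psi u=\mathbb E_P\{(\phi-\psi)u\}+\mathbb E_P\{(r-1)\phi u\}.$$
Test both terms against a unit vector and apply the Cauchy–Schwarz inequality. With (S.1), this gives
$$N|Mu-M_\psi u|^2\le2\Big(\frac{K^3}{L_0^2}+\frac Nn\Big)\|u\|_\infty^2\le C\big(L_0^{-2}+\kappa^{-3/4}\big)Q_\kappa(u).$$
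For large $L_0$ and $\kappa$, this error can be absorbed in (S.5). Assumption 3 then holds with $\lambda=\kappa/(4C_1)$ and a constant $L$. Theorem 1 gives the lower bound. ∎

### C.2 Theorem 2: the converse

Suppose two instances have data laws within total variation $1/4$. Let $h^2=\frac12\int(\sqrt{dP_t}-\sqrt{dP_t'})^2$ for their target laws. If a sampler satisfies (1) at both instances, the triangle and data processing inequalities give
$$1-e^{-kh^2}\le\mathrm{TV}\big(P_t^{\otimes k},P_t'^{\otimes k}\big)\le2\varepsilon+1/4\le3/4.$$
Hence
$$k\le(\log4)/h^2.\tag{S.6}$$
We compare the instance $(P,1)$ with two alternatives.

**The bound $C\kappa(m)$.** We first find $u$ with
$$\mathbb E_Pu=0,\qquad m\|Tu\|_P^2+\|u\|_{\mathcal H}^2\le C,\qquad\|u\|^2\ge c/\kappa(m).$$

If $\kappa(m)\le m/8$, choose $v$ with $m\|Tv\|_P^2+\|v\|_{\mathcal H}^2=1$ and $\|v\|^2\ge1/(2\kappa(m))$. Then $|\mathbb E_Pv|\le m^{-1/2}\le\|v\|/2$, so $u=v-\mathbb E_Pv$ works. If $\kappa(m)>m/8$, take $u=(v_0-\mathbb E_Pv_0)/\sqrt m$ for a fixed nonconstant $v_0\in\mathcal H$.

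For a small constant $a>0$, the instance $(P,1+au)$ belongs to $\mathcal M_n(P)$. The divergence of its data law from that of $(P,1)$ is at most $ma^2\|Tu\|_P^2\le Ca^2$. By Pinsker's inequality, the data laws are within $1/4$. Also $h^2\ge ca^2/\kappa(m)$, so (S.6) gives $k\le C\kappa(m)$. This argument keeps the source law fixed and holds for every $n$.

**The bound $C\kappa(n)$.** If $\kappa(n)>n/(8B)$, use $k\le n$. Otherwise, choose $u$ with $n\|Tu\|_P^2+\|u\|_{\mathcal H}^2=1$ and $\|u\|^2\ge1/(2\kappa(n))$. Then
$$\|u\|_P^2\ge\frac1{2B\kappa(n)}\ge\frac4n\ge4\|Tu\|_P^2.$$
For a small constant $a>0$, define
$$z=\mathbb E_P\frac1{1+aTu},\qquad dP_s'=\frac{dP}{z(1+aTu)},\qquad\omega'=z(1+au).$$
Since $\|u\|_\infty\le C$, we have $z=1+O(a)$ and $\chi^2(P_s'\,\|\,P)\le Ca^2/n$. The new target law is
$$dP_t'=\frac{1+au}{1+aTu}\,dP,$$
which is a probability law with the same feature marginal as $P$. For small $a$, this instance lies in $\mathcal M_n(P)$, and its data law is within $1/4$ of that of $(P,1)$. Finally,
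$$h^2\ge ca^2\|u-Tu\|_P^2\ge c'a^2/\kappa(n).$$
By (S.6), $k\le C\kappa(n)$. The two bounds together give $k\le C\kappa(N)$. ∎

### C.3 Proof of Theorem 3

Let $K=\lfloor\min\{a\sigma^{-2/3},N^{1/(2s)}\}\rfloor$ for a small constant $a\le1$. If $K=0$, the lower bound is trivial for small $c$.

Otherwise, divide $[0,1]$ into $K$ equal cells. Let $\Lambda_j$ be the tent function of height one supported on cell $j$. Put
$$\Phi(t)=\sqrt K\,(\Lambda_j(t))_{j\le K},\qquad\phi(\mathbf x)=\Phi(f(\mathbf x)).$$

We have $|\phi|^3\le K^{3/2}\le\sqrt N$. The matrix $\mathbb E_s\phi\phi^\top$ is diagonal. If $f(\mathbf x)$ lies in cell $j$, then either $y$ lies within $1/K$ of that cell or $|f(\mathbf x)-y|>1/K$. Thus
$$\mathbb E_s\phi_j^2\le K(3B/K+\sigma^2K^2)\le3B+1.$$

Let $M^\circ u=\mathbb E_s\{\Phi(y)u(y)\}$. By the mean value theorem for integrals, $(M^\circ u)_j=\sqrt K\,u(t_j)\,\mathbb E_s\Lambda_j(y)$ for some $t_j$ in cell $j$. Since $\mathbb E_s\Lambda_j(y)\ge1/(2BK)$,
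$$\|u\|\le\Big(\frac1K\sum_ju(t_j)^2\Big)^{1/2}+\frac{\|u'\|}K\le2B|M^\circ u|+\frac{\|u'\|}K.$$

The map $\Phi$ is $2K^{3/2}$-Lipschitz, so the Cauchy–Schwarz inequality gives
$$|Mu-M^\circ u|\le2K^{3/2}\sigma\sqrt B\,\|u\|\le2a^{3/2}\sqrt B\,\|u\|.$$
Interpolation and Young's inequality give $\|u'\|/K\le\|u\|/4+CK^{-s}\|u\|_{H^s}$. For small $a$, we conclude that
$$\|u\|\le C\big(|Mu|+K^{-s}\|u\|_{H^s}\big).$$
As $K^{2s}\le N$ and $s\ge2$, Assumption 3 holds throughout $\mathcal M_\sigma$ with $\lambda=cK^{2s}$ and a constant $L$. Theorem 1 gives the lower bound.

For the converse, put $\ell=\sigma^{2/3}$. Let $y$ be uniform and $\mathbf x=y\,1\{y>\ell\}$. Then $\mathbb E(\mathbf x-y)^2=\ell^3/3\le\sigma^2$. Fix a nonzero smooth function $g$ with compact support in $(0,1)$ and $\int g=0$, and let $u(y)=g(y/\ell)$. Then $Tu=0$ and $\|u\|_{H^s}^2\le C\ell^{-2s}\|u\|^2$. Hence
$$\kappa(m)\le C\min\{m,\sigma^{-4s/3}\}.$$
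The first argument of Section C.2 keeps the source law fixed, so both of its instances lie in $\mathcal M_\sigma$. It gives $k\le C\kappa(m)$. Together with $k\le n$, this proves the converse. ∎

## References

R. Adams and J. Fournier. *Sobolev Spaces*, 2nd ed. Academic Press, 2003.

J. Adell, A. Lekuona and Y. Yu. Sharp bounds on the entropy of the Poisson law and related quantities. *IEEE Trans. Inform. Theory*, 2010.

B. Axelrod, S. Garg, V. Sharan and G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. *ICML*, 2020.

L. Brown, A. Carter, M. Low and C.-H. Zhang. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.*, 2004.

A. Carter. Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.*, 2002.

*Distribution-free prediction sets for regression under target shift.* arXiv:2510.10985, 2025.

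D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.

J. Freyberger. On completeness and consistency in nonparametric instrumental variable models. *Econometrica*, 2017.

D. Gogolashvili. Importance weighting correction of regularized least-squares for target shift. arXiv:2210.09709, 2022.

O. Hansen and E. Torgersen. Comparison of linear normal experiments. *Ann. Statist.*, 1974.

H. Kim, X. Zhang, J. Zhao and Q. Tian. ReTaSA: a nonparametric functional estimation approach for addressing continuous target shift. *ICLR*, 2024.

S. Lee, Y. Ma and J. Zhao. Doubly flexible estimation under label shift. *J. Amer. Statist. Assoc.*, 2025.

Z. Lipton, Y.-X. Wang and A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

R.-R. Liu and Z.-C. Guo. Learning under target shift: optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785, 2026.

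Z. Liu, Q. Wang and Y. Han. Domain adaptation under label shift with unobserved target responses: a sieve density ratio weighting approach. arXiv:2612.24489, 2026.

S. Maity, Y. Sun and M. Banerjee. Minimax optimal approaches to the label shift problem in non-parametric settings. *JMLR*, 2022.

M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, 1996.

Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

B. Zadrozny, J. Langford and N. Abe. Cost-sensitive learning by cost-proportionate example weighting. *ICDM*, 2003.

K. Zhang, B. Schölkopf, K. Muandet and Z. Wang. Domain adaptation under target and conditional shift. *ICML*, 2013.
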